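# Optimal Error Bounds for Parallel MCMC with Partition Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel MCMC recovers a posterior from $N$ draws of each of its $m$ subset posteriors. Wang, Guo, Heller and Dunson combine these draws by multiplying histograms on a shared partition tree, with error bounds that can be exponential in $m$. We replace their bounds by optimal ones. For every collection of Lipschitz subset posteriors, the attainable error is an explicit functional of the sum of their reciprocals. A new partition tree attains it up to a logarithm, which is necessary up to a factor $\log\log N$. When the data come from the Bayesian model, no overlap condition is needed. In dimension $p$, with total Fisher information $J$, the minimax expected Kullback–Leibler error is then of order $(mJ^{p/2}/N)^{2/(p+2)}$.

## 1 Introduction

Posterior simulation is expensive when every MCMC step has to visit a large data set. Embarrassingly parallel MCMC (EP-MCMC) gives each of $m$ machines one subset $X^{(i)}$ of the data. Machine $i$ draws $N$ times from a subset posterior $f_i$, and the draws are combined once, at the end. The approach pays off only if the required $N$ grows moderately with $m$.

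Combining rules fall into three groups. The first averages draws or measures [2, 3] and is justified by large-data asymptotics. The second, Monte Carlo fusion [4, 5], evaluates the subset densities and their derivatives during the merge. The third uses only the draws and the fact that, for $f_i\propto\pi_0^{1/m}p_i(X^{(i)}\mid\theta)$ with prior $\pi_0$, the full posterior is

$$f=g/Z,\qquad g=\prod_{i=1}^m f_i,\qquad Z=\int g .$$

In this group, Neiswanger, Wang and Xing [6] multiply kernel estimates. They obtain the usual nonparametric rate in $N$ for $g$, with an unspecified constant depending on $m$. Miroshnikov and Savelev [7] give an asymptotic expansion of the error for fixed $m$ in one dimension. Carlotti, Liu and Yao [8] estimate expectations under $f$ by regression and derive asymptotic rates.

Our starting point is the PART algorithm of Wang, Guo, Heller and Dunson [1]. With $K$ blocks, [1, Theorem 1] bounds the Kullback–Leibler (KL) error of one histogram by $K^{-1/(2p)}+\sqrt{K/N}$ up to logarithms, which is at best $N^{-1/(2p+2)}$. If $\varepsilon$ is the average $L^1$ error of the $m$ histograms, [1, Theorems 3 and 4] bound the error of one-stage and pairwise aggregation by

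$$\frac2Z\,m(2D)^{m-1}\varepsilon\qquad\text{and}\qquad(4C_0D)^{\log_2m+1}\varepsilon. \tag{1}$$

Here $D$ bounds every normalized partial product, and $C_0=\max_{I''\subset I'\subseteq I}Z_{I''}Z_{I'\setminus I''}/Z_{I'}$, where $I=\{1,\dots,m\}$, $Z_{I'}=\int\prod_{i\in I'}f_i$ and $Z_\emptyset=1$. These results have two weaknesses. The constants $1/Z$ and $C_0$ can be exponentially large in problems that are not hard. Also, none of the results comes with a lower bound.

In this article we address both. For fixed data, we identify the attainable error at every instance, with constants depending only on $p$. Under the hypotheses of [1], the optimal error grows sublinearly in $m$. For data generated by the model, we show that the error of the product is controlled by the sum of the local errors, which gives a still smaller sharp rate. The exponents in $N$ are classical for a single density. What is new, to our knowledge, is the sharp dependence on the number of factors and on their configuration, together with the lower bounds.

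Rates that depend on the local height of a single density appear in [9, 10], and height-dependent binning is used for testing in [11]. Our tree carries these ideas over to products. The lower bounds use Assouad's method and mixture arguments [12].

Section 2 describes the algorithms, Section 3 states the results, and Section 4 gives examples. All proofs are in the supplementary materials.

## 2 Method

As in [1], the parameter space is $\Omega=[0,1]^p$ and the draws are independent. We assume $Z>0$. Unless stated otherwise, each $f_i$ is $L$-Lipschitz for the sup norm, with $L\ge1$. This includes the $C^1$ densities of [1]. The central quantity is

$$S(\theta)=\sum_{i=1}^m\frac1{f_i(\theta)} .$$

Since $f_i\le1+L$, we always have $LS\ge1/2$.

### 2.1 Space Partitioning

Each machine supplies two batches of $N$ draws, with counts $n_i(A)$ and $n_i'(A)$ in a block $A$. For a dyadic cube $A$ of side $h_A$, put

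$$\lambda_A=NLh_A^{p+1},\qquad \hat b_A=\lambda_A\sum_{i=1}^m\frac1{n_i(A)},\qquad \tau=10\log(3mNL),$$

with $1/0=\infty$. Call $A$ *admissible* if $\lambda_A\ge\tau$.

**Algorithm 1 (partition tree).**

1. Start from the root $\Omega$.
2. Split a cube $A$ into its $2^p$ dyadic children if they are admissible and $\lambda_A\hat b_A>1$. Repeat on the children.
3. Keep a leaf $A$ if $\hat b_A\le1/10$. Otherwise discard it.

The rule has a simple motivation. Averaging the factors over $A$ changes their product by a relative amount of about $b=Lh_AS$, which $\hat b_A$ estimates. The relative variance is about $b/\lambda_A$. So step 2 splits while the squared bias exceeds the variance.

Step 3 guards against spurious modes, a known failure of EP-MCMC [13]. Two factors can both have mass in a cube while their product vanishes there.

### 2.2 Density Aggregation

**Tree estimator.** Set $\hat g=\prod_i n_i'(A)/(N|A|)$ on each kept leaf and $\hat g=0$ elsewhere. Output $\hat f=\hat g/\int\hat g$. Throughout, the normalization of the zero function is taken to be the uniform density.

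**Grid estimators.** We also study the one-stage aggregation of [1] on a grid of $K=k^p$ cubes of side $h=1/k$, using one batch. The *plain* estimator normalizes the product of the histograms $\hat f_i=Kn_i(A)/N$. The *smoothed* estimator uses $\hat f_i=K(n_i(A)+1)/(N+K)$.

All three outputs are histograms, so they are resampled exactly as in [1].

## 3 Theory

Constants $c,C>0$ depend only on $p$. For $q\in\{1,2\}$ let

$$\ell_q(v,w)=\int|v^{1/q}-w^{1/q}|^q .$$

Thus $\ell_1$ is the $L^1$ distance and $\ell_2$ is the squared Hellinger distance. We write $F_i,F,\hat F$ for the measures with densities $f_i,f,\hat f$. Integrals against $f$ are taken over $\{g>0\}$.

### 3.1 Space partitioning

Define

$$r(\theta)=\Big(\frac{L^pS(\theta)^{p+1}}{N}\Big)^{\frac1{p+2}},\qquad \psi_q(N)=\int f\,\min(1,r)^q .$$

**Theorem 1 (Upper bound).** *Let $u=(\tau L^p/N)^{1/(p+1)}S$ and $R=\max(r,u)$. For all $m,N$, all $L$-Lipschitz $f_1,\dots,f_m$ with $Z>0$, and $q\in\{1,2\}$, the tree estimator satisfies*

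$$\mathbb E\,\ell_q(f,\hat f)\le C\int f\min(1,R)^q\le C\,\psi_q(N/\tau).$$

*Moreover, $R=r$ wherever $r\le1/\tau$.*

This bound is optimal at every instance. Let $\mathcal N$ consist of all collections of $2L$-Lipschitz densities $f_i'=f_i(1+\eta_i)$ with $\sum_i|\eta_i|\le1/10$ pointwise. Within $\mathcal N$, every partial product changes pointwise by a factor in $[0.9,1/0.9]$, and so does $S$. Hence $\psi_q$ changes by at most a constant factor.

**Theorem 2 (Lower bound at every instance).** *For all $m,N$, all $L$-Lipschitz $f_1,\dots,f_m$ with $Z>0$, and $q\in\{1,2\}$, every estimator based on $N$ draws per machine satisfies*

$$\sup_{(f_i')\in\mathcal N}\mathbb E\,\ell_q(f',\hat f)\ge c\,\psi_q(N),$$

*where $f'$ is the normalized product of the $f_i'$.*

Since $\psi_q(2N)\ge\psi_q(N)/2$, the use of two batches is immaterial. Locally uniform consistency therefore requires $L^pS^{p+1}/N\to0$ in posterior probability, and it holds once $\tau L^pS^{p+1}/N\to0$. Theorem 2 also applies to pairwise aggregation. So using one partition for all subsets costs at most the factor $\tau$, and most of that factor is unavoidable for any method.

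**Theorem 3 (The logarithm is needed).** *Let $m=2$, $L=36$ and $1\le t_N=o(\log N/\log\log N)$. There are finite families $\mathcal F_N$ of pairs of $L$-Lipschitz densities with $Z>0$ such that*

$$\max_{\mathcal F_N}\psi_1(N/t_N)\to0,\qquad \inf_{\hat f}\max_{\mathcal F_N}\mathbb E\|f-\hat f\|_1\to2 .$$

For a summary in one number, put $\mu=\int fS$. Since $\int f/f_i\le Z_{I\setminus\{i\}}/Z$, we have $\mu\le mC_0$.

**Corollary 1.** *Let $\rho(\mu)=(L^p\mu^{p+1}/N)^{1/(p+2)}$.*

*(i) The tree estimator satisfies $\mathbb E\|f-\hat f\|_1\le C\rho(\mu)\max\{1,\tau\rho(\mu)\}^{1/(p+1)}$.*

*(ii) With $\tilde f=(1-\frac1{NL})\hat f+\frac1{NL}$,*

$$\mathbb E\,D_{KL}(f\|\tilde f)\le C\log\big(eNL\|f\|_\infty\big)\,\mu\,\Big(\frac{\tau L^p}{N}\Big)^{\frac1{p+1}} .$$

*(iii) If $m\ge2$, $L\ge128$ and $\bar\mu\ge4m$, the minimax $L^1$ risk over $L$-Lipschitz collections with $\mu\le\bar\mu$ is at least $c\min\{1,\rho(\bar\mu)\}$.*

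For $m=1$ we have $\mu\le1$, so (ii) has twice the exponent of [1, Theorem 1]. For general $m$, the same rate holds for the aggregated posterior itself, with a factor $\mu$.

### 3.2 Posterior aggregation

**Fixed data.** When $C_0$ is under control, one-stage aggregation needs neither discarding nor logarithms.

**Theorem 4 (One-stage aggregation).** *With $\alpha=mC_0Lh$ and $\beta=mC_0/(Nh^p)$, the plain estimator satisfies*

$$\mathbb E\|f-\hat f\|_1\le2\big(e^\alpha-1+e^\alpha\sqrt{e^\beta-1}\big).$$

*For a suitable grid its risk is at most $C\big(L^p(mC_0)^{p+1}/N\big)^{1/(p+2)}$. Conversely, for $L\ge2$, the minimax $L^1$ risk over $L$-Lipschitz $C^1$ collections with $C_0,D\le2$ is at least $c\min\{1,(L^pm^{p+1}/N)^{1/(p+2)}\}$.*

Thus both multipliers in (1) are replaced by $(mC_0)^{(p+1)/(p+2)}$. For bounded $C_0$, the number of draws needed for error $\epsilon$ is of exact order $m^{p+1}L^p/\epsilon^{p+2}$.

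**Data from the model.** The lower bound just stated perturbs all factors in the same direction. Posteriors of conditionally independent subsets rarely behave this way.

Suppose now that $\theta$ is uniform on $\Omega$ and that, given $\theta$, the $X^{(i)}$ are independent with densities $p_i(x\mid\theta)$. We drop the Lipschitz assumption, and $\mathbb E$ now also averages over the data.

Let $\hat f_i$ be a density computed from $X^{(i)}$ and the independent randomness of machine $i$. Call it *calibrated* if $\mathbb E\hat f_i(\theta)=1$ for almost every fixed $\theta$. Averaged over the data, a posterior draw follows the prior; this is the fact used to validate samplers in [14]. Hence both grid histograms are calibrated, even if the draws come from a stationary Markov chain.

**Theorem 5 (Errors add).** *If the $\hat f_i$ are calibrated and $\hat f\propto\prod_i\hat f_i$, then*

$$\mathbb E D_{KL}(f\|\hat f)\le\sum_{i=1}^m\mathbb E D_{KL}(f_i\|\hat f_i),\qquad \mathbb E\,\ell_2(f,\hat f)\le4\sum_{i=1}^m\mathbb E\,\ell_2(f_i,\hat f_i).$$

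In Hellinger distance the multiplier is therefore $2\sqrt m$, with no dependence on $Z$, $D$ or $C_0$. The proof uses no property of $\Omega$. It covers any prior on any space, provided that each machine keeps the full prior and densities are taken relative to it. This is the product rule of [15].

Assume that $\sqrt{p_i(x\mid\cdot)}$ lies in the Sobolev space $H^1(\Omega)$. Let

$$J=4\sum_i\iint\big|\nabla_\theta\sqrt{p_i(x\mid\theta)}\big|^2\,dx\,d\theta ,$$

the prior mean of the trace of the full-data Fisher information.

**Theorem 6 (Optimal rate under the model).** *With independent draws, the smoothed and plain estimators satisfy, respectively,*

$$\mathbb E D_{KL}(f\|\hat f)\le\frac{J}{2\pi^2}K^{-2/p}+\frac{mK}N, \tag{2}$$

$$\mathbb E\,\ell_2(f,\hat f)\le\frac{4Jh^2}{\pi^2}+16\sum_{i=1}^m\mathbb E\sum_A\min\{F_i(A),1/N\}. \tag{3}$$

*Conversely, let $\bar J\ge1$ and $\varepsilon=\min\{1,(m\bar J^{p/2}/N)^{1/(p+2)}\}$. There is a model with identically distributed subsets and $J\le\bar J$ in which every estimator based on the draws, even one that knows the model, has $\mathbb E\|f-\hat f\|_1\ge c\varepsilon$.*

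*Consequently, for $N\ge m\bar J^{p/2}$, the minimax risk over models with $J\le\bar J$ is of order $\varepsilon$ in $L^1$ and $\varepsilon^2$ in KL divergence.*

With information $J_1$ per subset, the number of draws needed for error $\epsilon$ is of exact order $m^{1+p/2}J_1^{p/2}/\epsilon^{p+2}$. The hard instances of Theorem 4 have $\int|\nabla\sqrt{f_i}|^2\le CL^2$. So the improvement from $m^{p+1}$ to $m^{1+p/2}$ comes from the sampling of the data, and not from the change of smoothness condition.

## 4 Examples

**Overlap on a strip.** Let $m\ge2$, $0<\eta\le1$ and $w(\theta)=\min\{1,(2-8|\theta_1-\frac12|)_+\}$. Let $f_1$ be $\eta w$ plus the multiple of $(\frac18-|\theta_1-\frac18|)_+$ that gives total mass one. Let $f_2,\dots,f_m$ be its mirror image in $\theta_1=\frac12$.

These densities are $64$-Lipschitz, and $g=\eta^mw^m$. Hence

$$S\ge m/\eta\ \text{ on }\{g>0\},\qquad \mu=\frac m\eta\,\frac{\int w^{m-1}}{\int w^m}\le\frac{2m}\eta. \tag{4}$$

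For $\eta=1$ the side peaks have height $5$, so $C_0\ge Z_{\{2,\dots,m\}}/Z\ge5^{m-1}/(2m)$. Both bounds in (1) then need exponentially many draws. By Corollary 1, $O(m^{p+1}\log m)$ draws give any fixed accuracy.

**Arbitrary priors.** A small $\mu$ is typical. Let the data come from a model with any prior density $\pi_0$ on $\Omega$, and let $f_i=\pi_0^{1/m}p_i/c_i(X^{(i)})$, where $c_i$ normalizes. Then

$$\mathbb E\mu=\sum_i\mathbb E\frac1{f_i(\theta)}\le\sum_i\int\pi_0^{1-1/m}\,d\theta\int c_i(x)\,dx=m\int\pi_0^{1-1/m}\int\pi_0^{1/m}\le m,$$

where the last step is Jensen's inequality.

**Bernoulli trials.** Split $n$ trials evenly among the machines. Use the Jeffreys prior, so that the success probability is $\sin^2(\pi\theta/2)$ with $\theta$ uniform. Then $J=\pi^2n$.

The KL divergence between the laws of one trial at $\theta$ and $\theta'$ is at least $2(\theta-\theta')^2$. By Chernoff's bound, the expected mass of $F_i$ outside an interval of length $w$ centred at the subset's maximum likelihood estimate is at most $2e^{-nw^2/(2m)}$. So (3) gives

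$$\mathbb E\,\ell_2(f,\hat f)\le4nh^2+16m(w/h+2)/N+32me^{-nw^2/(2m)} .$$

Take $h\asymp\epsilon/\sqrt n$ and $w^2=(2m/n)\log(2m/\epsilon^2)$. Then $N\asymp m^{3/2}\epsilon^{-3}\sqrt{\log(2m/\epsilon)}$ draws give Hellinger error $O(\epsilon)$, however large $n$ is.

## 5 Conclusion

For fixed Lipschitz subset posteriors, the cost of combining draws is governed by $\sum_i1/f_i$, and one shared tree is optimal at every instance up to a logarithm. For data from the model, the local errors add and one-stage aggregation is minimax optimal.

Our upper bounds are for Algorithm 1, which needs a Lipschitz bound as input, and for regular grids. They do not cover the greedy likelihood and median splits of [1]. Two questions remain open: (1) closing the $\log\log N$ gap between Theorems 1 and 3, and (2) extending Theorem 5 to a partition chosen from the pooled draws.

# Supplementary Materials

## Appendix A: Proof of Theorem 1

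We prove three lemmas first.

**Lemma 1.** *If $\hat g\ge0$ is integrable and $\hat f$ is its normalization, then $Z\ell_q(f,\hat f)\le2^q\ell_q(g,\hat g)$.*

*Proof.* By homogeneity assume $Z=1$. Put $x=\hat g^{1/q}$ and $y=g^{1/q}$, and use the $L^q$ norm. If $x\neq0$, then

$$\big\|x/\|x\|-x\big\|=\big|\|y\|-\|x\|\big|\le\|x-y\|,$$

and the triangle inequality gives the claim. If $x=0$, the right side of the claim is $2^q$, while the left side is at most $2$. ∎

For a dyadic cube $A$ and $\theta\in A$, write $b_A=Lh_AS(\theta)$. When $g(\theta)>0$, direct substitution gives

$$\lambda_Ab_A=(b_A/r)^{p+2},\qquad b_A=(\lambda_A/\tau)^{1/(p+1)}u. \tag{5}$$

**Lemma 2.** *There is an event $\mathcal E$, determined by the first batch and of probability at least $1-1/(NL)$, on which the following hold for all admissible $A$ and all $\theta\in A$.*

*(a) If $b_A\le1/6$, then $\hat b_A\le4b_A$.*

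*(b) If $\hat b_A\le1/10$, then $b_A\le2\hat b_A$.*

*Proof.* Put $\nu_i=NF_i(A)$ and $t=\nu_i/2+\lambda_A$. Since $\nu_i\le2t$ and $t\ge\tau$, Bernstein's inequality gives

$$\mathbb P(|n_i(A)-\nu_i|>t)\le2\exp\Big(-\frac{t^2}{2\nu_i+2t/3}\Big)\le2e^{-3\tau/14}\le2(3mNL)^{-2}.$$

There are at most $2NL$ admissible cubes. Let $\mathcal E$ be the event that none of these deviations occurs. A union bound gives the stated probability.

Put $a_i=N|A|f_i(\theta)$. Then $b_A=\lambda_A\sum_i1/a_i$, and the Lipschitz condition gives $|\nu_i-a_i|\le\lambda_A$. On $\mathcal E$, therefore,

$$\tfrac12a_i-\tfrac32\lambda_A\le n_i(A)\le\tfrac32a_i+\tfrac52\lambda_A .$$

In case (a), $a_i\ge6\lambda_A$, so $n_i(A)\ge a_i/4$. In case (b), $n_i(A)\ge10\lambda_A$, so $a_i\ge n_i(A)/2$. Summing reciprocals proves both claims. ∎

**Lemma 3.** *Suppose $NL\ge\tau$, and let $\mathbb E'$ denote expectation over the second batch. On $\mathcal E$, for every $\theta$,*

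$$\mathbb E'(\hat g(\theta)-g(\theta))^2\le Cg(\theta)^2\min(1,R(\theta))^2 .$$

*Proof.* Let $A$ be the leaf containing $\theta$. It is admissible, and we drop the subscript $A$. If $g(\theta)=0$, then $b=\infty$. By Lemma 2(b) the leaf is discarded, so $\hat g(\theta)=0$. Assume from now on that $g(\theta)>0$.

*The leaf is small enough.* One of the two splitting conditions failed at $A$.

- If $\lambda\hat b\le1$, then $\hat b\le1/\tau\le1/10$. Lemma 2(b) gives $\lambda b\le2$, so $b\le2r$ by (5).
- If the children are inadmissible, then $\lambda<2^{p+1}\tau$, so $b\le2u$ by (5).

In both cases $b\le2R$.

*The leaf is large enough.* We claim that $\lambda b\ge2^{-p-4}$. At the root, $\lambda b=NL\cdot LS\ge1/2$. Otherwise the parent $A'$ satisfies $\lambda_{A'}\hat b_{A'}>1$. If $b_{A'}\le1/6$, Lemma 2(a) gives $\lambda_{A'}b_{A'}>1/4$. If $b_{A'}>1/6$, the same bound follows from $\lambda_{A'}\ge10$. Since $\lambda_{A'}b_{A'}=2^{p+2}\lambda b$, the claim follows.

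*Discarded leaf.* Here $\hat b>1/10$, so Lemma 2(a) forces $b>1/40$. Thus $R>1/80$, and the bound holds because $\hat g(\theta)=0$.

*Kept leaf.* Here $b\le1/5$ by Lemma 2(b). The ratio $\hat g(\theta)/g(\theta)=\prod_i n_i'(A)/a_i$ has mean $M=\prod_i\nu_i/a_i$. Since $\sum_i|\nu_i/a_i-1|\le b$, we have $1-b\le M\le e^b$, and so $(M-1)^2\le2b^2$.

Also $\nu_i\ge\frac45a_i$, so $\sum_i1/\nu_i\le\frac54b/\lambda\le1/40$. The counts $n_i'(A)$ are independent binomials. The variance of the ratio is therefore at most

$$M^2\Big(\prod_i(1+1/\nu_i)-1\Big)\le\frac{4b}\lambda\le2^{p+6}b^2 .$$

Since $b\le\min(1,2R)$, the lemma follows. ∎

**Proof of Theorem 1.** If $NL<\tau$, then $u\ge LS\ge1/2$, and the first inequality is trivial.

Otherwise, use $|t^{1/q}-1|\le|t-1|$ for $t\ge0$, together with Lemmas 1 and 3. On $\mathcal E$ this gives

$$\mathbb E'\ell_q(f,\hat f)\le C\int f\min(1,R)^q .$$

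The complement of $\mathcal E$ contributes at most $2/(NL)$. This term is absorbed, because $r^{p+2}=(LS)^{p+1}/(NL)$ and $LS\ge1/2$ imply $\min(1,r)^q\ge1/(4NL)$.

Finally, $u=r(\tau r)^{1/(p+1)}=(\tau^{1/(p+2)}r)^{(p+2)/(p+1)}$. The first expression shows that $R=r$ when $\tau r\le1$. The second shows that $\min(1,R)\le\min(1,\tau^{1/(p+2)}r)$, which gives the bound by $\psi_q(N/\tau)$. ∎

## Appendix B: Proof of Theorem 2

Fix a $C^1$ function $\phi$, supported in the interior of the unit cube, with these properties:

- it is $1$-Lipschitz, and $|\phi|\le1/4$;
- it is odd under the reflection $t_1\mapsto1-t_1$;
- it is at least $1/8$ on some box of volume $v>0$.

A smoothed tent on the left half of the cube, minus its mirror image, will do. For a cube $A$, let $\phi_A$ be $\phi$ transported to $A$. Let $A^+$ be the image of the box and $A^-$ its mirror image in $A$. Any signed sum of the functions $h_A\phi_A$ over disjoint cubes is $1$-Lipschitz and has integral zero.

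Put $B_A=Lh_A\sup_AS$. Call a dyadic cube *fine* if $B_A\le\frac1{10}\min(1,1/\lambda_A)$. The root is not fine. Every point with $g>0$ lies in some fine cube, so the maximal fine cubes form a partition $\mathcal A$ of $\{g>0\}$.

**Lemma 4.** *For $A\in\mathcal A$ and $\theta,\theta'\in A$,*

$$g(\theta')\ge0.9\,g(\theta),\qquad b_A\ge0.9B_A,\qquad b_A\ge\tfrac1{40}\min(1,r(\theta)).$$

*Proof.* We have $f_i(\theta')/f_i(\theta)\ge1-Lh_A/f_i(\theta)$, and the subtracted terms sum to at most $1/10$. This gives the first two claims.

For the third, let $A'$ be the parent of $A$, so that $b_{A'}=2b_A$. If $b_{A'}>1/2$, we are done. Otherwise $f_i\ge f_i(\theta)/2$ on $A'$ for every $i$, so $B_{A'}\le2b_{A'}$. Since $A'$ is not fine, either $b_{A'}>1/20$ or $\lambda_{A'}b_{A'}>1/20$. In the second case (5) gives $b_{A'}\ge r/20$. ∎

**Proof of Theorem 2.** Take a finite $\mathcal A_0\subseteq\mathcal A$. For $\omega\in\{\pm1\}^{\mathcal A_0}$ define

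$$f_i^\omega=f_i+L\sum_{A\in\mathcal A_0}\omega_Ah_A\phi_A .$$

On $A$, the relative perturbations satisfy $\sum_i|\eta_i|\le B_A/4\le1/40$. So these collections lie in $\mathcal N$. Denote their products, normalizers and targets by $g^\omega$, $Z^\omega$ and $f^\omega$.

*The signs are hard to test.* Bound the KL divergence by the $\chi^2$ divergence. Flipping $\omega_A$ then changes the joint law of the draws by KL divergence at most

$$N\sum_i\int_A\frac{(Lh_A/2)^2}{0.9f_i}\le\frac{\lambda_AB_A}{3.6}\le\frac1{36}.$$

By Pinsker's inequality, for uniform $\omega$ every test of $\omega_A$ errs with probability at least $1/4$.

*A wrong sign is costly.* Let $U$ be the box among $A^\pm$ on which $\omega_A\phi_A\ge1/8$, and let $V$ be the other. By Lemma 4,

$$g^\omega/g\ge1+b_A/8\ge1+B_A/10\ \text{ on }U,\qquad g^\omega/g\le e^{-b_A/8}\le1-B_A/10\ \text{ on }V.$$

With $z=Z/Z^\omega\ge0.9$, this gives

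$$F^\omega(U)\ge z(1+B_A/10)F(U),\qquad F^\omega(V)\le z(1-B_A/10)F(V).$$

Given an estimator, set $\hat\omega_A=1$ if $\hat F(A^+)/F(A^+)\ge\hat F(A^-)/F(A^-)$, and $\hat\omega_A=-1$ otherwise. If $\hat\omega_A\ne\omega_A$, then $\hat F(U)/F(U)\le\hat F(V)/F(V)$. So either $\hat F(U)\le zF(U)$ or $\hat F(V)\ge zF(V)$.

For the corresponding $W\in\{U,V\}$, the reverse triangle inequality in $L^q(W)$ gives

$$\int_A\big|\hat f^{1/q}-(f^\omega)^{1/q}\big|^q\ge\big|\hat F(W)^{1/q}-F^\omega(W)^{1/q}\big|^q\ge zF(W)(B_A/30)^q .$$

By Lemma 4, $F(W)\ge0.9vF(A)$.

Sum over $A$ and average over $\omega$. The worst-case risk is at least $c\sum_{A\in\mathcal A_0}F(A)B_A^q$. Let $\mathcal A_0$ increase to $\mathcal A$ and apply the last claim of Lemma 4. ∎

## Appendix C: Proof of Theorem 3

*Construction.* Choose $h$ with $1/(3h)$ an integer and

$$n:=Nh^{p+1}\sim\sqrt{t_N\log N/\log\log N}.$$

Then $n\to\infty$, $t_N/n\to0$ and $n\log n=o(\log N)$. Tile the slab $\frac13\le\theta_1\le\frac23$ by $M=h^{-p}/3$ cubes of side $h$. Note that $\log M\asymp\log N$.

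For a cube $B$, let $T_B(\theta)$ be the sup-norm distance from $\theta$ to $\mathbb R^p\setminus B$. Cut each of the $M$ cubes into $k^p$ subcubes, where $k=2\lceil n^3\rceil$, and group the subcubes into pairs. A *pattern* on a cube gives, within each pair, the tent $T_B$ of one subcube to $f_1$ and the tent of the other to $f_2$.

A member of $\mathcal F_N$ has one distinguished cube $A^*$, on which $f_1=f_2=T_{A^*}$, and a pattern on every other cube. The mass in the slab is less than one and does not depend on these choices. Place the remaining mass of $f_1$ as a multiple of $(\frac16-|\theta_1-\frac16|)_+$, and that of $f_2$ as the mirror image. Both densities are $36$-Lipschitz.

The target is proportional to $T_{A^*}^2$, so $\mu=2\int T_{A^*}/\int T_{A^*}^2=C/h$. Jensen's inequality gives

$$\psi_1(N/t_N)\le\big(L^p\mu^{p+1}t_N/N\big)^{1/(p+2)}\le C(t_N/n)^{1/(p+2)}\to0 .$$

*The distinguished cube cannot be found.* Choose $A^*$ and the patterns uniformly and independently. Give each machine a Poisson$(2N)$ number of draws. Both machines then have at least $N$ draws with probability tending to one, so it suffices to prove the lower bound in this experiment.

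Given $A^*$, the labelled points in the different cubes and in the outer slabs are independent. Up to translation, their law is $Q_1$ on $A^*$ and a mixture $Q_0$ on each other cube. Their law in the outer slabs is fixed. Let $\Lambda\in[0,\infty]$ be the ratio of the densities of $Q_1$ and $Q_0$.

Under $Q_1$, the pooled points form a Poisson process of intensity at most $2Nh$. So the probability that some pair of subcubes contains two or more points is at most

$$\frac{k^p}2\cdot\frac12\Big(\frac{4n}{k^p}\Big)^2=\frac{4n^2}{k^p}\to0 .$$

Suppose this does not happen. A random pattern then agrees with the labels of $j$ points with probability $2^{-j}$. The total intensity under any pattern is smaller than under $Q_1$. Writing $B(y)$ for the subcube containing a point $y$, we obtain

$$\Lambda\le\prod_y\frac{2T_{A^*}(y)}{T_{B(y)}(y)}\le\prod_y\frac h{T_{B(y)}(y)} .$$

The logarithm of the last product is nonnegative. Its $Q_1$-expectation is at most $2n(\log k+C)=o(\log M)$. By Markov's inequality, $Q_1(\Lambda>\sqrt M)\to0$.

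Let $\mathbb P_A$ be the law of the observations given $A^*=A$. Let $\mathbb P_0$ be the law under which every cube follows $Q_0$. For any estimator,

$$\mathbb E_A\hat F(A)\le\sqrt M\,\mathbb E_0\hat F(A)+Q_1(\Lambda>\sqrt M).$$

Averaging over $A$ gives $\mathbb E\hat F(A^*)\le M^{-1/2}+o(1)$. Since $\|f-\hat f\|_1\ge2(1-\hat F(A^*))$, the theorem follows. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.**

(i) Jensen's inequality gives $\int fr\le\rho(\mu)$. Also $\int fu=(\tau\rho(\mu)^{p+2})^{1/(p+1)}$. Apply Theorem 1 with $R\le r+u$.

(ii) We have $\min(1,r)^2\le r^{(p+2)/(p+1)}\le u$ and $\min(1,u)^2\le u$. So Theorem 1 gives $\mathbb E\,\ell_2(f,\hat f)\le C\int fu$.

By convexity, $\ell_2(f,\tilde f)\le\ell_2(f,\hat f)+2/(NL)$. The last term is at most $C\int fu$, because $LS\ge1/2$.

Now use $f/\tilde f\le NL\|f\|_\infty$ together with the following inequality for probability densities [16, Lemma 5]:

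$$D_{KL}(f\|\tilde f)\le\big(2+\log\|f/\tilde f\|_\infty\big)\,\ell_2(f,\tilde f).$$

(iii) Apply Theorem 2, with $L/2$ in place of $L$, to the strip example with $\eta=4m/\bar\mu$. By (4), $S\ge\bar\mu/4$ on the support of $f$. Every member of $\mathcal N$ has $\mu\le0.9^{-3}\cdot2m/\eta\le\bar\mu$. ∎

**Proof of Theorem 4.** Since $Z_{\{i\}}=1$, removing one index at a time gives $Z_{I\setminus I'}\le C_0^{|I'|}Z$. So the nonnegative coefficients of the polynomial

$$\Phi(s)=\int\prod_i(f_i+s)=\sum_{I'\subseteq I}s^{|I'|}Z_{I\setminus I'}$$

are bounded by those of $Z(1+C_0s)^m$.

Let $\bar f_i=\mathbb E\hat f_i$ be the blockwise average of $f_i$, and let $\bar g=\prod_i\bar f_i$. Put $t=Lh$ and $w=1/(Nh^p)$. Since $|\bar f_i-f_i|\le t$, expanding the product as in [6] gives

$$\int|\bar g-g|\le\Phi(t)-\Phi(0)\le Z(e^\alpha-1).$$

Next, $\mathbb E\hat f_i^2\le\bar f_i(\bar f_i+w)$, so

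$$\operatorname{Var}\hat g\le\bar g\Big(\prod_i(\bar f_i+w)-\prod_i\bar f_i\Big).$$

Both factors on the right increase with each $\bar f_i$, and $\bar f_i\le f_i+t$. By Cauchy–Schwarz,

$$\mathbb E\int|\hat g-\bar g|\le\sqrt{\Phi(t)\big(\Phi(t+w)-\Phi(t)\big)}\le Ze^\alpha\sqrt{e^\beta-1}.$$

Lemma 1 now gives the first claim.

For the second, let $\rho_0=\rho(mC_0)$. We may assume $\rho_0\le1$. The choice $k=\lceil mC_0L/\rho_0\rceil$ gives $\alpha\le\rho_0$ and $\beta\le2^p\rho_0^2$.

For the lower bound, apply the proof of Theorem 2 to $f_i\equiv1$, with $L/2$ in place of $L$. Here $S=m$. The perturbed densities are $C^1$, and they satisfy $D\le0.9^{-2}$ and $C_0\le0.9^{-3}<2$. ∎

## Appendix E: Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Let $Y_i$ consist of $X^{(i)}$ and the randomness of machine $i$. Let $P_i$ be its marginal law, and put $P=\bigotimes_iP_i$.

By Bayes' rule, the density of $Y_i$ given $\theta$, relative to $P_i$, is $f_i(\theta)$. Hence $g$ is the joint density of $(\theta,Y)$ relative to $d\theta\otimes P$, and $Z$ is the marginal density of $Y$ relative to $P$.

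Calibration says that, for almost every $\theta$, $\hat f_i(\theta)$ is also a probability density relative to $P_i$. So $\hat g=\prod_i\hat f_i$ is a second joint probability density. Under $\hat g$, the marginal of $\theta$ is again uniform, and the $Y_i$ are again independent given $\theta$.

Apply the chain rule to the divergence between the joint laws, conditioning first on $\theta$ and then on $Y$. With $\hat Z=\int\hat g\,d\theta$,

$$\sum_i\mathbb E D_{KL}(f_i\|\hat f_i)=D_{KL}(g\|\hat g)=D_{KL}(Z\|\hat Z)+\mathbb E D_{KL}(f\|\hat f).$$

Since $D_{KL}(Z\|\hat Z)\ge0$, the first bound follows.

For the second bound, apply Lemma 1 for each $Y$. Then use, for each $\theta$, the subadditivity of squared Hellinger distance over product measures:

$$\mathbb E\,\ell_2(f,\hat f)=\int Z\,\ell_2(f,\hat f)\,dP\le4\iint(\sqrt g-\sqrt{\hat g})^2\,dP\,d\theta\le4\sum_i\mathbb E\,\ell_2(f_i,\hat f_i).\qquad∎$$

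**Proof of Theorem 6.**

*Upper bounds.* Let $\bar f_i$ be the blockwise average of $f_i$. On a cube $A$ of side $h$, the logarithmic Sobolev inequality states that

$$\int_Af_i\log\frac{f_i}{\bar f_i}\le\frac{2h^2}{\pi^2}\int_A|\nabla\sqrt{f_i}|^2 .$$

This is the inequality on the circle [17], after reflection, scaling and tensorization. Since $\sum_i\mathbb E\int|\nabla\sqrt{f_i}|^2=J/4$,

$$\sum_i\mathbb E D_{KL}(f_i\|\bar f_i)\le\frac{Jh^2}{2\pi^2}. \tag{6}$$

For the smoothed histogram,

$$D_{KL}(f_i\|\hat f_i)=D_{KL}(f_i\|\bar f_i)+\sum_AF_i(A)\log\frac{F_i(A)(N+K)}{n_i(A)+1}.$$

Given the data, the binomial law satisfies $\mathbb E[F_i(A)/(n_i(A)+1)]\le1/(N+1)$. By Jensen's inequality, the last sum has expectation at most $\log\frac{N+K}{N+1}\le K/N$. Together with (6) and Theorem 5, this gives (2).

For the plain histogram, use $\ell_2\le D_{KL}$ and the triangle inequality to get

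$$\ell_2(f_i,\hat f_i)\le2D_{KL}(f_i\|\bar f_i)+2\ell_2(\bar f_i,\hat f_i).$$

Given the data,

$$\mathbb E\big(\sqrt{n_i(A)/N}-\sqrt{F_i(A)}\big)^2\le\min\{1/N,\,2F_i(A)\}.$$

Together with (6) and Theorem 5, this gives (3).

*Lower bound.* Put $k=\lceil\sqrt{\bar J}/\varepsilon\rceil\le2\sqrt{\bar J}/\varepsilon$, $h=1/k$ and $\delta=\varepsilon/(8\sqrt m)$. Let $X^{(i)}=(x_{i,A})_A$ be a vector of signs indexed by the $K$ grid cubes. Relative to uniform signs, give it the density

$$p_i(x\mid\theta)=1+\delta\sum_Ax_A\phi_A(\theta),$$

with $\phi_A$ as in Appendix B. Then $f_i=p_i(X^{(i)}\mid\cdot)\ge1/2$, and $J\le2m\delta^2k^2\le\bar J$.

Work under the measure $P$ of the previous proof, under which all the $x_{i,A}$ are independent uniform signs. The risk of an estimator equals

$$\mathbb E_P\int|Z\hat f-g|.$$

Fix $A$, and put $W=\sum_ix_{i,A}$. Flipping $x_{i,A}$ changes the law of the draws of machine $i$ by KL divergence at most $N\delta^2h^p/2\le1/128$. The total variation distance is therefore at most $1/16$, and by convexity this remains true after averaging over the other signs.

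Let $y_i$ be the conditional mean of $x_{i,A}$ given the draws. Under $P$ the $y_i$ are independent and centred, and $\mathbb E_Py_i^2\le\mathbb E_P|y_i|\le1/16$. Hence any sign $s$ computed from the draws satisfies

$$\mathbb E_P[sW]=\mathbb E_P\Big[s\sum_iy_i\Big]\le\sqrt m/4 .$$

On the other hand, Hölder's inequality and $\mathbb E_PW^4\le3m^2$ give $\mathbb E_P|W|\ge\sqrt{m/3}$. Therefore

$$\mathbb E_P\big[|W|\,\mathbf 1\{sW<0\}\big]=\tfrac12\big(\mathbb E_P|W|-\mathbb E_P[sW]\big)\ge\sqrt m/7. \tag{7}$$

Take $s$ to be the sign of $\hat F(A^+)-\hat F(A^-)$, with ties broken arbitrarily. For $\theta\in A^+$, let $\theta^*\in A^-$ be its mirror image, and put $t=\delta\phi_A(\theta)\in[\delta/8,\delta/4]$. Then

$$g(\theta)-g(\theta^*)=2(1-t^2)^{m/2}\sinh(W\operatorname{artanh}t).$$

This has the sign of $W$. Since $mt^2\le1/2$, its absolute value is at least $|W|\delta/8$. So when $sW<0$,

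$$\int_A|Z\hat f-g|\ge\Big|\int_{A^+}g-\int_{A^-}g\Big|\ge v|A|\,|W|\,\delta/8 .$$

Summing over $A$ and using (7) shows that the risk is at least $v\delta\sqrt m/56=c\varepsilon$.

*The minimax rate.* Suppose $N\ge m\bar J^{p/2}$, and use the same $k$ in (2). This gives $\mathbb E D_{KL}(f\|\hat f)\le(1+2^p)\varepsilon^2$. Pinsker's and Jensen's inequalities transfer this upper bound to $L^1$, and transfer the $L^1$ lower bound to KL divergence. ∎
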